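# Local and Continuous Contraction Algorithms: Why Parallel Paths Already Defeat Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger's contraction algorithm finds a global minimum cut with inverse polynomial probability. Jenner, Fita Sanmartín and Hamprecht showed that its continuous and its local generalizations have no such guarantee for $s$-$t$-mincuts or normalized cuts, where their success probability can be exponentially small. We derive all four cases of this result from one family of graphs, parallel paths of length two. The local case, previously the hardest, takes a few lines, because every edge of these graphs has the whole graph as its neighborhood. The same argument rules out every constant approximation factor. We also give a short proof of the result on exact cuts for a larger class of local algorithms, which see where an edge lies within its neighborhood.

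## 1. Introduction

Two standard models for image segmentation are the $s$-$t$-mincut [3] and the normalized cut [9]. The related global mincut problem can be solved by contracting random edges [7], so one may hope that a better choice of contraction probabilities would solve these two problems as well.

Jenner, Fita Sanmartín and Hamprecht [6] ruled this out for probabilities that depend continuously on the weights, and for probabilities that distinguish edges only by their neighborhoods. Their proof uses three families of graphs. The one for local algorithms is assembled from three hand-drawn gadgets, whose neighborhoods and minimum cuts are read off from figures. It is analyzed by tracking how many gadgets of each kind remain intact.

In Section 3, we show that parallel paths suffice for the entire result. On these graphs a local algorithm has to choose uniformly among all edges, and at least half of its choices destroy the optimal cut. One elementary inequality transfers the conclusion to normalized cuts.

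This argument uses the definition of locality as stated in [6], where the scored edge is not marked within its neighborhood. Marking it gives a larger class, which includes Karger's weighted rule and is probably closer to what was intended. We therefore prove the theorem for that class too. This needs a single gadget: two copies of one graph, with the three edges of a path crossed between them.

**Related work.** The only earlier proof we know is the one in [6]. We take from it the perturbation argument for continuous algorithms. For the marked case, we also take its idea of parallel "bands", each of which risks a mistake when first touched. Parallel paths appear in [6] as well, but only against continuous algorithms and one fixed contraction rule, and only for $s$-$t$-mincuts. The failure of that fixed rule is a textbook exercise [8, Problem 1.8]. Our gadget is a 2-lift [2], and covers and graphs without short cycles are classical tools against local distributed algorithms [1, 5]. For positive results on non-uniform contraction, see [4].

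## 2. Background

Our graphs $G=(V,E,w)$ are undirected and connected, with positive weights and $n$ vertices. We put $w(A,B)=\sum_{a\in A,\,b\in B}w_{ab}$ and $\operatorname{vol}A=w(A,V)$. A *cut* is a partition $(A,B)$ of $V$ into two non-empty sets.

**An $s$-$t$-mincut** minimizes $w(A,B)$ among the *$s$-$t$-cuts*, those that separate two given *seeds* $s$ and $t$.

**A normalized cut** minimizes
$$\operatorname{ncut}(A,B)=w(A,B)\left(\frac1{\operatorname{vol}A}+\frac1{\operatorname{vol}B}\right)$$
among all cuts. In either problem, a feasible cut is *$\alpha$-minimal* if its value is at most $\alpha$ times the optimum.

The two volumes have a fixed sum, so the bracket is smallest when they are equal. If $\operatorname{vol}S=\operatorname{vol}T$ for a cut $(S,T)$, then every cut $(A,B)$ therefore satisfies
$$\frac{\operatorname{ncut}(A,B)}{\operatorname{ncut}(S,T)}\ \ge\ \frac{w(A,B)}{w(S,T)}. \tag{1}$$
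Dropping one term of the bracket gives
$$\operatorname{ncut}(X,V\setminus X)\ >\ \frac{w(X,V\setminus X)}{\operatorname{vol}X}. \tag{2}$$

### 2.1. General contraction algorithms

Contracting an edge identifies its endpoints, discards the loop and combines parallel edges by adding their weights. A vertex that contains a seed inherits the name of that seed.

A *general contraction algorithm* [6] gives each edge $e$ of the current graph a score $\mathcal W(e;A,s,t)$, where $A$ is the weighted adjacency matrix. The scores are non-negative and not all zero. The algorithm contracts an edge drawn in proportion to its score, renumbers the vertices by a fixed rule, and repeats. The last two vertices define the returned cut.

Given a target cut $(S,T)$, we call a contraction a *mistake* if it merges a vertex of $S$ with a vertex of $T$. A run returns $(S,T)$ exactly when it makes no mistake. We supply seeds even for the normalized cut problem. This only strengthens the results, since an algorithm may ignore them.

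## 3. Impossibility results

Let $k\ge1$ and $n=2k+2$. Take seeds $s,t$ and $2k$ *middle vertices*, and join each middle vertex to both seeds. Choose an $s$-$t$-cut $(S,T)$ with $k$ middle vertices on each side. Give its $2k$ edges weight $\delta\in(0,1]$ and the other $2k$ edges weight 1. We call this graph $P(S,\delta)$.

**Lemma 1.** *For $\delta<1$, the cut $(S,T)$ is the unique $s$-$t$-mincut and the unique normalized cut of $P(S,\delta)$.*

*Proof.* An $s$-$t$-cut contains exactly one edge at each middle vertex, and only $(S,T)$ always takes the lighter one. Since $\operatorname{vol}S=\operatorname{vol}T=2k(1+\delta)$, inequality (1) shows that every other $s$-$t$-cut also has larger ncut.

Any remaining cut has a side $X$ consisting of middle vertices. All edges at $X$ leave $X$, so its ncut exceeds 1 by (2). On the other hand, $\operatorname{ncut}(S,T)=2\delta/(1+\delta)<1$. ∎

We begin with the first of the two classes from [6]. Theorems 2 and 3 carry the same numbers as they do there.

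**Definition 1.** A general contraction algorithm is *continuous* if its scores depend continuously on $A$.

**Theorem 2.** *For every continuous contraction algorithm and every even $n\ge4$, there is an $n$-vertex graph with seeds on which the algorithm returns an $s$-$t$-mincut or a normalized cut with probability at most $n\,2^{3-n}$.*

The graph $P(S,1)$ does not depend on $S$, so some choice of $(S,T)$ is rarely returned on it. Lowering $\delta$ slightly makes that cut the only optimum of both problems. Appendix A gives the details.

We turn to the second class.

**Definition 2.** The *neighborhood* $N(e)$ of an edge $e=uv$ is the subgraph induced by all vertices adjacent to $u$ or to $v$. A general contraction algorithm is *local* if its score has the form $\mathcal W(N(e),G)$, where $G$ is the current graph. Neighborhoods related by a seed-preserving isomorphism count as equal.

**Theorem 3.** *On $P(S,\delta)$ with $\delta<1$, every local contraction algorithm returns an $s$-$t$-mincut or a normalized cut with probability at most $2^{2-n}$.*

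*Proof.* Suppose that no mistake has been made and $j\ge1$ middle vertices are left. Every contraction so far has merged a middle vertex into a seed. The current graph $G$ thus consists of $j$ paths of length two from $s$ to $t$, and possibly an edge $st$.

Each edge has a seed as an endpoint, so its neighborhood contains all middle vertices. It also contains both seeds. Hence $N(e)=G$ for every edge $e$, and all scores are equal.

Only $j$ of the at least $2j$ edges can be contracted without a mistake. Each of the $n-2$ steps is therefore survived with conditional probability at most $1/2$, and Lemma 1 finishes the proof. ∎

The bound does not depend on $\delta$, so we can make mistakes very expensive. This extends the approximation result of [6], which is stated only for $s$-$t$-cuts and $\alpha<2$.

**Corollary 4.** *Let $\delta=1/(2k^2)$ and $1\le\alpha<k$. In either problem, every local contraction algorithm returns an $\alpha$-minimal cut of $P(S,\delta)$ with probability at most $2^{2-n}$.*

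*Proof.* We have $w(S,T)=1/k$, while every other $s$-$t$-cut has weight at least 1. By (1), these cuts are worse by a factor of at least $k$ in both objectives. Cuts that do not separate the seeds have ncut above 1, while $\operatorname{ncut}(S,T)<1/k$. So $(S,T)$ is the only $\alpha$-minimal cut. ∎

Definition 2 does not tell the score function which edge of $N(e)$ is being scored. In particular, it excludes Karger's rule $\mathcal W(e)=w_e$ on weighted graphs. The following definition removes this restriction.

**Definition 3.** Two edges $e,f$ of a graph are *twins* if some isomorphism $N(e)\to N(f)$ maps $e$ to $f$ and preserves the weights and the vertex labels "$s$", "$t$" and "not a seed". A general contraction algorithm is *marked-local* if twins in the current graph always receive equal scores.

Every local algorithm is marked-local. So is Karger's rule, with or without a ban on contracting $st$. The common score of a set of twins may still depend on the whole graph in any way.

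**Theorem 5.** *There are a constant $c<1$ and an infinite family of unweighted graphs with seeds on which every marked-local contraction algorithm returns an $s$-$t$-mincut or a normalized cut with probability at most $c^{\,n}$.*

The idea is that in a regular graph without short cycles, all that an edge can see is whether it is at a seed, one step from a seed, or further away. A path of length three starting at a seed contains an edge of each kind. We build a graph whose optimal cut consists of two such paths, one from each seed, so that every edge has a twin in the cut. We then place many copies in parallel. The full proof is in Appendix B.

## 4. Conclusion

The impossibility theorems of [6] all hold on parallel paths of length two, and for local algorithms these graphs also exclude any constant approximation factor. When the scored edge is marked, the result on exact cuts still has a short proof. We have not optimized its constant $c$, which is much closer to 1 than the one stated in [6]. We leave open whether Corollary 4 has an analog for marked-local algorithms.

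## Appendix

## A. Proof for continuous contraction algorithms

*Proof of Theorem 2.* Let $p_S(\delta)$ be the probability of returning $(S,T)$ on $P(S,\delta)$. It is a finite sum over the orders in which the middle vertices can be merged into their seeds. Each term is a product of ratios of a score to a positive sum of scores. These scores are evaluated at matrices whose entries are affine in $\delta$, and the edge sets do not depend on $\delta$. Hence $p_S$ is continuous on $(0,1]$.

At $\delta=1$, all $\binom{2k}{k}$ choices of $S$ give the same graph, so one of them has $p_S(1)\le\binom{2k}{k}^{-1}$. For this $S$ and some $\delta<1$,
$$p_S(\delta)\ \le\ 2\binom{2k}{k}^{-1}\ \le\ \frac{2(2k+1)}{4^k}\ \le\ n\,2^{3-n}.$$
By Lemma 1, no other cut solves either problem. ∎

## B. Proof for marked-local contraction algorithms

*Proof of Theorem 5.* Let $F$ be the incidence graph of the 273 points and 273 lines of the projective plane over the field with 16 elements. It is 17-regular, and we write $M=546\cdot17$ for its volume. It has no cycle of length at most 4, since it is bipartite and two points lie on only one line.

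Every cut of $F$ has at least 17 edges. Indeed, a point $p$ and a line $L$ missing it are joined by the 17 edge-disjoint paths $p,\ \overline{px},\ x,\ L$ with $x\in L$. A smaller cut could separate no such pair. But any two points are missed by a common line, and every line misses a point, so all vertices would lie on one side.

Choose a path $r,a,b,d$ in $F$ and delete its three edges. Take two copies of the remaining graph, called *halves*, and write $x'$ and $x''$ for the copies of a vertex $x$. Join the halves by the two paths
$$s=r',\ a'',\ b',\ d''\qquad\text{and}\qquad t=r'',\ a',\ b'',\ d'.$$
The result is a *band*. It is 17-regular and has $M$ edges.

Dropping the primes maps the edges at each vertex bijectively onto the edges at its image in $F$. A cycle or an $s$-$t$-path of the band thus becomes a closed walk in $F$ that never immediately reverses a step. Such a walk contains a cycle, so
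$$\text{every cycle and every $s$-$t$-path in a band has length greater than 4.} \tag{3}$$

Let $G_k$ consist of $k$ bands that share $s$ and $t$ and are otherwise disjoint. It has $n=1090k+2$ vertices. Let $S$ be the set of vertices with one prime and $T$ the set of those with two. We prove two statements.

**1.** *The cut $(S,T)$ is the unique $s$-$t$-mincut and the unique normalized cut of $G_k$.*

A cut that splits a half contains at least $17-3=14$ edges of that half. An $s$-$t$-cut that splits neither half of a band agrees with $(S,T)$ on the band and contains 6 of its edges. So $(S,T)$ is the unique $s$-$t$-mincut.

Both of its sides have volume $kM$. Hence $\operatorname{ncut}(S,T)=12/M$, and by (1) every other $s$-$t$-cut has larger ncut. Any remaining cut has a side $X$ without seeds. If $X$ meets $j$ halves, it splits all of them, because each half contains a seed. By (2), its ncut exceeds $14j/(jM)>12/M$. □

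Call a band *untouched* while none of its non-seed vertices has taken part in a contraction. Until a mistake is made, such a band keeps its $M$ unit edges and meets the rest of the current graph only in $s$ and $t$. It becomes touched exactly when one of these edges is contracted.

**2.** *Until a mistake is made, every edge $e$ of an untouched band has a twin among the six edges of that band between $S$ and $T$.*

A cycle of the current graph through an edge of the band either stays in the band or contains one of its $s$-$t$-paths. By (3), it has length greater than 4. This determines the shape of $N(e)$.

- Suppose $e=sv$. Then $N(e)$ consists of the graph induced by $s$ and its neighbors, in which $v$ is a leaf, together with 16 further leaves attached to $v$. By (3), none of these 16 is a seed. Any other edge $su$ of the band is a twin of $e$: exchange $u$ and $v$, match their leaves, and fix all other vertices. The same holds for the edges at $t$.
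- Suppose neither end of $e$ is a seed. Then $N(e)$ is the edge $e$ with 16 leaves at each end. By (3), at most one leaf is a seed. Two such edges are twins if both have $s$ as a leaf, both have $t$, or neither has a seed.

The cut edges $sa''$, $ta'$, $a''b'$, $a'b''$ and $b'd''$ represent these five cases, in this order. The last has no seed as a leaf because neither $b$ nor $d$ is adjacent to $r$ in $F$. □

Now condition on any history without mistakes, and on the event that the next edge is drawn from a given untouched band. By statement 2, the largest score among the $M$ edges of this band is attained by a cut edge. The contraction is therefore a mistake with probability at least $1/M$.

A run that returns $(S,T)$ must touch all $k$ bands, one at a time, so it must survive $k$ such contractions. This has probability at most $(1-1/M)^k$. By statement 1 and $n\le1092k$, the theorem holds with $c=(1-1/M)^{1/1092}$. ∎

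*Remark.* The construction accounts for two points that the argument in [6] passes over. First, that argument lists three kinds of neighborhoods, but edges one step from a seed see that seed and form two more kinds. Second, it asserts that cutting off part of one band has ncut tending to 1. For a fixed set $X$, the limit is $w(X,V\setminus X)/\operatorname{vol}X$, which can be much smaller. Statement 1 bounds this ratio directly.
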